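\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}

\title{Multi-Source SPIR over Noiseless Adder MACs:\\ Many-Server Asymptotics and an Exact Finite-Field Capacity Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study symmetric private information retrieval (SPIR) of one file from each of $K$ servers that hold independent content, share no randomness, and reach the client through a noiseless adder multiple-access channel (MAC). All parties are honest but curious. Chou introduced this problem for two servers and left the case $K>2$ open. Our first two results concern the binary adder MAC, with $L$ files at each of $K$ non-colluding servers and a discussion that follows the channel uses. If the discussion links are private, then for fixed $L$ the SPIR sum capacity is within $O(\log\log K/\log K)$ bits of the Shannon sum capacity $\frac12\log(\pi eK/2)+o(1)$. The cost of privacy therefore vanishes as $K$ grows. If the discussion is public and each server's files must remain hidden from the other servers, then for $K\geq 4L$ the cost lies between $\frac18\log L$ and $\frac12\log L+\frac12\log\log K$, up to additive constants. In both cases, reducing $L$ files to two loses a factor that tends to $L-1$, which confirms a conjecture of Chou. Our third result is the exact capacity region for the adder MAC over a finite field, for any number of servers, any numbers of files, and any pattern of collusion among the servers.
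\end{abstract}

\section{Introduction}

In symmetric private information retrieval (SPIR), also called oblivious transfer, a client obtains a file of its choice, the server learns nothing about the choice, and the client learns nothing about the remaining files. A single server and noiseless communication cannot provide these guarantees in the information-theoretic sense. The usual remedies are a noisy channel \cite{ck88,ac13}, or several servers that store the same files and share randomness \cite{gikm,sjspir}.

Chou \cite{chou} proposed another resource. Two servers with independent files transmit over a noiseless binary adder multiple-access channel (MAC), and each server's input hides the other's from the client. With $L$ files per server, the sum rate in \cite{chou} is $1/(2(L-1))$ bits per channel use, whereas the same channel carries $3/2$ bits without privacy. That paper asks what happens with more than two servers. It also conjectures that its reduction of $L$ files to two files may then cease to be optimal.

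We determine the asymptotic sum capacity for many non-colluding servers. Let $H_K$ be the Shannon sum capacity of the $K$-user binary adder MAC, which grows as $\frac12\log K$. As in \cite{chou}, the parties are honest but curious and the channel is used before the discussion. We show that if each server has a private link to the client, then the SPIR sum capacity is $H_K-o(1)$ for every fixed $L$. If the discussion is public, the sum capacity is still $(\frac12+o(1))\log K$ for fixed $L$. In that case, however, hiding the files from the other servers costs at least $\frac18\log L-O(1)$ bits. For the adder MAC over a finite field we find the entire capacity region, for every $K$ and every pattern of collusion among the servers.

Our binary scheme has two layers. In the first layer, the unselected files of all the servers are protected by the same $L-1$ time slots, and no server can tell these slots from the slot that carries its selected file. Secrecy is thus paid for once, and not once per server. Only a small fraction of the servers is decoded in each slot, which leaves $O(\log\log K)$ bits of capacity unused. The second layer recovers these bits. Its servers use one common codebook, so the client learns which codewords were sent but not who sent them. The client turns this anonymity into oblivious transfer by relabeling the codebook. All our converse bounds come from one entropy inequality that holds for arbitrary interactive protocols.

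\emph{Related works}: Oblivious transfer over noisy two-sender MACs, without secrecy between the senders, is studied in \cite{aad}. Private retrieval over a MAC from servers with replicated content is studied in \cite{bu,sc,ec}. For a single server and an erasure channel, \cite{shc} shows that reductions to fewer files can be suboptimal. We know of no earlier scheme for non-replicated servers and a noiseless MAC whose sum rate grows with $K$.

Several of our tools come from other problems. Aligned jamming is used for the multiple-access wiretap channel in \cite{xu}. Secret invertible matrices are combined with MDS codes against colluding servers in \cite{sjt}. Anonymity was introduced as a cryptographic resource in \cite{ikos} and is used for oblivious transfer in \cite{ynkm}. Both papers assume an anonymous channel, whereas we must create one at almost no cost in rate, for which we use a common codebook as in \cite{pol}. Our converse uses the argument of \cite{ac13} that compares different selections. It also uses total correlation, as in multiterminal key agreement \cite{cn}. The bound \eqref{eq:copy} on what a Gaussian copy of an input reveals about the selected file appears, for replicated servers, in \cite{ec}.

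Section \ref{sec:ps} gives the model and Section \ref{sec:res} the results. Sections \ref{sec:ach} and \ref{sec:achq} prove achievability, Section \ref{sec:conv} proves the converses, and Section \ref{sec:end} lists what remains open.

\section{Problem Statement}\label{sec:ps}

Notation: Logarithms are in base two, $\llbracket a,b\rrbracket$ is an integer interval, and $\cK\triangleq\llbracket1,K\rrbracket$. For $\cI\subseteq\cK$ we write $S_\cI\triangleq(S_i)_{i\in\cI}$, and we omit the subscript when $\cI=\cK$. Let $H_\nu$ be the entropy of a sum of $\nu$ independent uniform bits, so that $H_\nu=\frac12\log(\pi e\nu/2)+o(1)$. The increment $H_{\nu+1}-H_\nu$ is the mutual information between one bit and a sum of $\nu+1$ bits that includes it, so $H_\nu$ is nondecreasing and concave in $\nu$. Any sum of $K$ independent bits has entropy at most $H_K$ \cite{so}.

The channel output is $Y\triangleq\sum_{i\in\cK}X_i$. For the \emph{binary adder MAC}, $X_i\in\{0,1\}$ and the sum is over the integers. For the \emph{$\mathbb F_q$ adder MAC}, the inputs and the sum are in $\mathbb F_q$. All parties follow the protocol.

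\begin{defn}
A protocol with $n$ channel uses involves the following independent random variables on finite sets:
\begin{itemize}
\item for each server $i\in\cK$, $L_i\geq2$ uniform files $F_i\triangleq(F_{i,l})_{l\in\llbracket1,L_i\rrbracket}$ and local randomness $U_i$;
\item for the client, a uniform selection $Z\in\prod_i\llbracket1,L_i\rrbracket$ and local randomness $U_0$.
\end{itemize}
The protocol is a fixed finite sequence of steps. Each step is either a channel use or a message over the noiseless link between the client and one server. Every channel input and message is a function of what its sender has seen so far. Let $A_i$ be the transcript of link $i$ and $S_i\triangleq(F_i,U_i)$. The final view of Server $i$ is $(S_i,A_i)$. The final view of the client is $V\triangleq(Z,U_0,Y^n,A)$, from which it forms an estimate $\widehat F$ of $F_Z\triangleq(F_{i,Z_i})_{i\in\cK}$.

The protocol is \emph{channel-first} if all channel uses precede all messages. It is \emph{public} if every party sees every message, so that $A_i=A$ for all $i$.
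\end{defn}

A public protocol is the special case in which the client relays every message to all the servers. A \emph{collusion pattern} $\mathbb T$ is a family of subsets of $\cK$ that contains the singletons. We write $F_{\bar Z}$ for the tuple of unselected files.

\begin{defn}
A tuple $(R_i)_{i\in\cK}$ is achievable if there is a sequence of protocols with $n\to\infty$, in which each file of Server $i$ has entropy $nR_i+o(n)$, such that for every $\cT\in\mathbb T$,
\begin{align}
\mathbb P[\widehat F\neq F_Z]&\to0 &&\text{(recovery)},\label{c1}\\
I(Z;S_\cT A_\cT)&\to0 &&\text{(client privacy)},\label{c2}\\
I(F_{\bar Z};V)&\to0 &&\text{(servers' privacy with respect to the client)},\label{c3}\\
I(F_{\cT^c};S_\cT A_\cT)&\to0 &&\text{(servers' mutual privacy)}.\label{c4}
\end{align}
The capacity region is the closure of the set of achievable tuples.
\end{defn}

For the binary adder MAC we take $L_i=L$ for all $i$ and non-colluding servers, so that $\mathbb T$ consists of the singletons. Let $C_{\rm priv}(K,L)$ be the supremum of $\sum_iR_i$ over channel-first protocols. Let $C_{\rm pub}(K,L)\leq C_{\rm priv}(K,L)$ be the supremum over public channel-first protocols.

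\begin{remark}
The quantity $C_{\rm pub}$ extends the definitions of \cite{chou} to $K$ servers, with one difference. In \cite{chou}, the client does not use the messages of one server when it deals with the other. We let the client use its entire view, and our schemes rely on this.

The distinction between private and public links already matters for $K=2$. In \cite[Algorithm 1]{chou}, $X_2=X_1$ on one of the two index sets sent to Server 2, and $X_2=1-X_1$ on the other. If Server 1 hears the whole discussion, it can therefore narrow the files of Server 2 down to two possibilities. That scheme thus needs private links to satisfy \eqref{c4}. Our proofs use no result of \cite{chou}.
\end{remark}

\section{Main Results}\label{sec:res}

\begin{thm}[Binary adder MAC, private links]\label{th1}
For every fixed $L\geq2$, as $K\to\infty$,
\[
H_K-O\!\left(\frac{\log\log K}{\log K}\right)\leq C_{\rm priv}(K,L)\leq H_K .
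\]
Both bounds also hold for public channel-first protocols if \eqref{c4} is not required.
\end{thm}

\begin{thm}[Binary adder MAC, public discussion]\label{th2}
For all $K,L\geq2$,
\begin{equation}\label{eq:th2}
\max_{\substack{m,g\geq1\\ mg\leq K}}\frac{mH_g-H_{mg}}{m+L-1}\leq C_{\rm pub}(K,L)\leq\frac34H_K+\frac18\log\left(\pi e^2\left(\frac KL+\frac16\right)\right).
\end{equation}
Consequently, there is an absolute constant $c_0$ such that, for $K\geq4L$,
\begin{equation}\label{eq:price}
\tfrac18\log L-c_0\leq H_K-C_{\rm pub}(K,L)\leq\tfrac12\log L+\tfrac12\log\log\tfrac KL+c_0 .
\end{equation}
\end{thm}

By \eqref{eq:th2}, $\liminf_{K\to\infty}(H_K-C_{\rm pub}(K,L))\geq\frac18\log\frac L{2e}$, which is positive for $L\geq6$. Hence the conclusion of Theorem \ref{th1} does not extend to a public discussion under \eqref{c4}.

\begin{cor}\label{cor1}
Fix $L\geq3$. Any scheme that handles $L$ files by $L-1$ runs of a channel-first two-file protocol on strings as long as the files, as in \cite{chou}, has sum rate at most $H_K/(L-1)$. As $K\to\infty$, both $C_{\rm priv}(K,L)$ and $C_{\rm pub}(K,L)$ exceed this bound by a factor that tends to $L-1$.
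\end{cor}
\begin{proof}
Apply the upper bound $H_K$, which holds for every $K$, to the two-file protocol. Then use \eqref{eq:price}.
\end{proof}

The reduction is already suboptimal for small systems. For $K=L=10$ its sum rate is below $0.31$, whereas $(m,g)=(10,1)$ in \eqref{eq:th2} gives more than $0.38$.

\begin{thm}[Finite-field adder MAC]\label{th3}
For the $\mathbb F_q$ adder MAC, any $L_1,\dots,L_K\geq2$, and any collusion pattern $\mathbb T$, the capacity region is the set of nonnegative $(R_i)_{i\in\cK}$ for which there exist $J_1,\dots,J_K\geq0$ such that
\begin{equation}\label{eq:region}
\sum_{i\in\cK}(R_i+J_i)\leq\log q,\qquad
\sum_{i\in\cT}(L_i-1)R_i\leq\sum_{i\notin\cT}J_i\quad\text{for all }\cT\in\mathbb T .
\end{equation}
The region is achieved by public channel-first protocols with zero error and zero leakage. The converse holds for all protocols, even without \eqref{c4}.
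\end{thm}

Here $J_i$ is the rate at which Server $i$ jams. The unselected files of each coalition must be covered by jamming from outside the coalition, and the same jamming may serve every coalition.

\begin{cor}
If $L_i=L$ for all $i$ and any $T$ servers may collude, $1\leq T\leq K$, then the sum capacity of the $\mathbb F_q$ adder MAC is
\[
\frac{K-T}{K-T+T(L-1)}\log q .
\]
\end{cor}
\begin{proof}
Averaging over the coalitions of size $T$ gives $T(L-1)\sum_iR_i\leq(K-T)\sum_iJ_i$. Equal rates and equal $J_i$ attain the resulting bound.
\end{proof}

\section{Achievability Part of Theorems \ref{th1} and \ref{th2}}\label{sec:ach}

We state two standard tools, describe the two layers, and then analyze the layers together. Theorem \ref{th2} uses only the first layer. Throughout this section, $K$ is fixed while the number of blocks $N$ grows, and \emph{negligible} means exponentially small in $N$.

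\subsection{Two tools}

\begin{lem}\label{lem:cont}
If the laws of $(G,\Omega)$ and $(G',\Omega')$ are at total variation distance $\epsilon$, and $G,G'$ take values in a finite set $\mathcal G$, then $|H(G|\Omega)-H(G'|\Omega')|\leq\epsilon\log|\mathcal G|+h_b(\epsilon)$, where $h_b$ is the binary entropy.
\end{lem}

The next lemma is a symmetric form of Slepian--Wolf coding \cite{sw} and distributed hashing \cite{wu}.

\begin{lem}\label{lem:hash}
Let $W_1,\dots,W_p$ be random binary strings of equal length, and let $\Omega$ be a finite random variable. Suppose that $\cI\mapsto H(W_\cI|\Omega)$ is invariant under a transitive group of permutations of $\llbracket1,p\rrbracket$, and set $\eta\triangleq H(W_1\cdots W_p|\Omega)/p$. Take $N$ independent copies of these variables. Independently, take independent uniform binary matrices $\Phi_i$ with $\rho=rN+O(1)$ rows.
\begin{enumerate}[(i)]
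\item If $r>\eta$, then $(W_i^N)_i$ can be recovered from $(\Phi_iW_i^N)_i$ and $\Omega^N$ with negligible error probability.
\item If $r<\eta$, then, up to a negligible total variation distance, $(\Phi_iW_i^N)_i$ is uniform and independent of $\Omega^N$.
\end{enumerate}
Both statements hold on average over the matrices.
\end{lem}
\begin{proof}[Proof of Lemmas \ref{lem:cont} and \ref{lem:hash}]
See Appendix \ref{app:tools}.
\end{proof}

We apply Lemma \ref{lem:hash} a number of times that does not depend on $N$. By Markov's inequality, we can therefore fix matrices, known to all parties, for which all of its conclusions hold together.

\subsection{First layer: common slots}

The first layer consists of $mg\leq K$ servers, divided into $m$ groups of size $g$. Time is divided into $m+L-1$ slots. Each slot has $N$ blocks, and each block has $t$ channel uses. The first-layer servers transmit independent uniform bits. We write $X_i[s]$ for the $Nt$ bits that Server $i$ transmits in slot $s$.

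Let $\Xi$ be the sum of the inputs of the remaining servers in one block. It will be independent and identically distributed across blocks. Let $\bar Y$ be $\Xi$ plus the inputs of one group in that block, and set
\[
\eta_0\triangleq t-\frac{H(\bar Y)-H(\Xi)}{g},\qquad \eta_1\triangleq t-\frac{tH_{mg}}{mg}.
\]
Then $\eta_0$ is the parameter $\eta$ of Lemma \ref{lem:hash} for the inputs of one group given $\bar Y$. Likewise, $\eta_1$ is that parameter for all $mg$ first-layer inputs given their sum.

Assume $\eta_0<\eta_1$ and fix a small $\epsilon>0$. Give Server $i$ a matrix $\Phi_i$ with $\lceil N(\eta_0+\epsilon)\rceil$ rows and a matrix $\Psi_i$ with $\lfloor N(\eta_1-\eta_0-2\epsilon)\rfloor$ rows, both with $Nt$ columns. We also require that the two matrices, stacked, have full row rank. For random matrices this fails with negligible probability. The first layer is Algorithm \ref{alg1}.

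\begin{algorithm}[h]
\caption{First layer}\label{alg1}
\begin{algorithmic}[1]
\State After the channel uses, the client orders the slots uniformly at random. The first $m$ are the \emph{reserved} slots of the $m$ groups. The last $L-1$ are the \emph{common} slots.
\State The client sends each first-layer server $i$ a list $(s_{i,1},\dots,s_{i,L})$. The entry $s_{i,Z_i}$ is the reserved slot of its group. The other entries are the common slots, in the chosen order.
\State For each slot $s$, Server $i$ sends an answer of $Nt$ bits. If $s$ is not in its list, the answer is $X_i[s]$. If $s=s_{i,l}$, the answer is
\[
\big(\Phi_iX_i[s],\ \Psi_iX_i[s]\oplus F_{i,l},\ \text{fresh uniform bits}\big).
\]
\State In each reserved slot, the client subtracts the inputs revealed by the other $m-1$ groups and obtains $\bar Y^N$. It decodes the inputs of the remaining group from the hashes $\Phi_iX_i[s]$ and unmasks their selected files.
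\end{algorithmic}
\end{algorithm}

For Theorem \ref{th2} we take $t=1$, and the remaining servers transmit zeros and have rate zero.

\subsection{Second layer: a common codebook}

For Theorem \ref{th1}, fix $L$ and let $K$ be large. Define
\begin{gather*}
\ell\triangleq\lceil\log K\rceil,\qquad m\triangleq\ell^2,\qquad g\triangleq\lfloor K/\ell^4\rfloor,\qquad k\triangleq K-mg,\\
\mu\triangleq\left\lceil\frac{\log k}{L-1}\right\rceil,\qquad B\triangleq2^\mu,\qquad M\triangleq B^L,\qquad t\triangleq\left\lfloor\frac{k\mu}{4\log(K/g)}\right\rfloor .
\end{gather*}
With implied constants that depend only on $L$, we have
\begin{equation}\label{eq:par}
k\geq K(1-\ell^{-2}),\qquad k\leq B^{L-1}<2^{L-1}k,\qquad \frac kt=O\!\left(\frac{\log\ell}{\ell}\right).
\end{equation}

The remaining $k$ servers form the second layer. They all use one codebook $c:\llbracket1,M\rrbracket\to\{0,1\}^t$. In each block, Server $i$ draws a fresh uniform index $\omega_i$ and transmits $c(\omega_i)$, so that $\Xi=\sum_ic(\omega_i)$. Let $\cM$ be the multiset of the $k$ indices. Then
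\begin{equation}\label{eq:HM}
H(\Xi)\leq H(\cM)\leq\log\binom{M+k-1}{k}\leq k\log\frac{2eM}{k}\leq k(\mu+L+2).
\end{equation}

\begin{lem}\label{lem:code}
For large $K$, there is a codebook such that distinct multisets of size $k$ give distinct sums $\Xi$, and $H(\bar Y)\geq t(H_K-O(1/\ell))$.
\end{lem}
\begin{proof}
See Appendix \ref{app:code}.
\end{proof}

We fix such a codebook. The second layer is Algorithm \ref{alg2}, in which file and coordinate indices are taken modulo $L$. The matrices $\Lambda_{i,l}$ come from Lemma \ref{lem:hash} and have $mN(\mu-4)$ rows and $mN\mu$ columns.

\begin{algorithm}[h]
\caption{Second layer}\label{alg2}
\begin{algorithmic}[1]
\State After Algorithm \ref{alg1}, the client knows $\Xi$, and hence $\cM$, in each of the $mN$ blocks of the reserved slots.
\State The client draws one uniform $\theta\in\llbracket1,L\rrbracket$. For each of these blocks, it draws a uniform $\kappa\in\{0,1\}^\mu$. It then draws a \emph{labeling} $\lambda$ uniformly among the bijections $\llbracket1,M\rrbracket\to(\{0,1\}^\mu)^L$ for which coordinate $\theta$ of $\lambda(\omega)$ equals $\kappa$ for every $\omega\in\cM$. Such bijections exist because $B^{L-1}\geq k$.
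\State The client sends each second-layer server $i$ the set of reserved slots, the $mN$ labelings in chronological order, and $\delta_i\triangleq\theta-Z_i$.
\State In each of these blocks, Server $i$ computes $(W_{i,1},\dots,W_{i,L})\triangleq\lambda(\omega_i)$. For each $l$, it sends
\[
F_{i,l}\oplus\Lambda_{i,l+\delta_i}W^{mN}_{i,l+\delta_i}.
\]
\State Since $W_{i,\theta}=\kappa$ in every block, the client unmasks $F_{i,Z_i}$.
\end{algorithmic}
\end{algorithm}

A labeling is tailored to the indices of all $k$ servers, but a single server cannot detect this.

\begin{lem}\label{lem:label}
Suppose that $\lambda$ is drawn using the true multiset. For every second-layer server $i$ and every value of $\theta$, the pair $(\omega_i,\lambda)$ is uniform over all pairs of an index and a bijection.
\end{lem}
\begin{proof}
The indices are independent and uniform, and the rule for drawing $\lambda$ commutes with permutations $\varsigma$ of $\llbracket1,M\rrbracket$. Hence $(\varsigma(\omega_i),\lambda\circ\varsigma^{-1})$ has the same law as $(\omega_i,\lambda)$. The orbits of this action are indexed by the value $\lambda(\omega_i)$, and each has $M!$ elements. It remains to check that $\lambda(\omega_i)$ is uniform. Its coordinate $\theta$ is the uniform string $\kappa$, and given $\kappa$ it is uniform over the $B^{L-1}$ labels with that coordinate.
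\end{proof}

\subsection{Analysis}

\subsubsection{Reliability}
By Lemma \ref{lem:hash}(i), Line 4 of Algorithm \ref{alg1} fails with negligible probability. If it succeeds, Algorithm \ref{alg2} makes no error. This proves \eqref{c1}. If a decoded sum corresponds to no multiset, the client continues with a fixed default multiset.

To prove \eqref{c2} and \eqref{c3}, we may assume that Algorithm \ref{alg2} is run with the true multisets. This changes all joint laws by a negligible amount. By Lemma \ref{lem:cont}, it changes the mutual informations in \eqref{c2} and \eqref{c3} by $o(1)$.

\subsubsection{Servers' privacy with respect to the client}
Fix $Z$, $\theta$, and the order of the slots. The view of the client is a function of the following mutually independent collections:
\begin{enumerate}[(a)]
\item the selected files, the fresh bits, the first-layer inputs in the reserved slots, and the second-layer inputs in the common slots;
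\item for each common slot, the sum of the first-layer inputs, the hashes $\Phi_iX_i[s]$, and the files masked in that slot;
\item the multisets in the reserved slots, the coins used to draw $\kappa$ and $\lambda$, and the masked unselected files of the second layer.
\end{enumerate}
Collection (a) does not involve the unselected files. In (b), the stacked matrices have $N(\eta_1-\epsilon)+O(1)$ rows, so Lemma \ref{lem:hash}(ii) applies to them.

For (c), consider the $k(L-1)$ strings $(W_{i,l})_{i,\,l\neq\theta}$ of one block and $\Omega\triangleq(\cM,\kappa,\lambda)$. Their joint law is preserved by permuting the servers. It is also preserved by permuting the coordinates other than $\theta$, simultaneously in $\lambda$ and in the strings. This gives the transitive symmetry required by Lemma \ref{lem:hash}. Given $\Omega$, the strings are in one-to-one correspondence with $(\omega_i)_i$. Moreover, $(\kappa,\lambda)$ depends on $(\omega_i)_i$ only through $\cM$. By \eqref{eq:HM},
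\[
\eta=\frac{k\log M-H(\cM)}{k(L-1)}\geq\frac{\log k-\log(2e)}{L-1}>\mu-4 .
\]
So Lemma \ref{lem:hash}(ii) applies to the matrices $\Lambda_{i,l}$, $l\neq\theta$. The coins add no information, because they are independent of $(\omega_i)_i$ given $\Omega$.

Thus, up to a negligible distance, the masks of all the unselected files are jointly uniform and independent of the files and of the other variables listed. Lemma \ref{lem:cont} gives \eqref{c3}.

\subsubsection{Client privacy with private links}
A first-layer server receives a list of $L$ distinct slots. For every value of $Z$, this list is uniform and independent of the server's own variables. For a second-layer server, the set of reserved slots is independent of $(Z,\theta)$. By Lemma \ref{lem:label}, its indices and the labelings are also independent of $(Z,\theta)$, given that set. Finally, $\delta_i$ is uniform and independent of $Z$. This proves \eqref{c2}.

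\subsubsection{Servers' mutual privacy with private links}
No channel input and no message of the client depends on any file. The view of Server $i$ is therefore a function of $(Z,U_0,\dots,U_K,F_i)$, and the mutual information in \eqref{c4} is zero.

\subsubsection{Public discussion}\label{sec:public}
The lists, the set of reserved slots, and the $\delta_i$ have a total length that does not depend on $N$. We add a preamble in which each server in turn transmits a uniform key while the others transmit zeros. The client encrypts its short messages to Server $i$ with the key of Server $i$. The preamble does not affect the rates, and each ciphertext is uniform to every other server.

By the full-rank condition, the answers of a first-layer server are uniform given $Z$, $U_0$, the keys, all the files, and the randomness of all the other servers. With the first layer alone, each server therefore sees its private view together with independent uniform bits. Both \eqref{c2} and \eqref{c4} follow, as Theorem \ref{th2} requires.

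With the second layer, two more items become public. The labelings are new only to the first-layer servers. By Lemma \ref{lem:label}, they are uniform and independent of $Z$, $\theta$, and the order of the slots. The answers of a second-layer server are uniform to every other server, because its files are uniform and appear nowhere else. Hence \eqref{c2} still holds, as the last claim of Theorem \ref{th1} requires.

\subsubsection{Rates}
Let $N\to\infty$ and then $\epsilon\to0$. The first layer has sum rate
\begin{equation}\label{eq:r1}
\frac{mg(\eta_1-\eta_0)}{(m+L-1)t}=\frac{m\,(H(\bar Y)-H(\Xi))/t-H_{mg}}{m+L-1}.
\end{equation}
For $t=1$ and $\Xi=0$, this is the lower bound in \eqref{eq:th2}. If $\eta_0\geq\eta_1$, that bound is trivial.

Now let $\beta\triangleq K/L\geq4$, and choose $m=\lceil L\log\beta\rceil\leq K$ and $g=\lfloor K/m\rfloor\geq\beta/(4\log\beta)$. Then $H_g\leq\log(\beta+1)\leq2\log\beta$ and $H_{mg}\leq\log(K+1)\leq m$. The rate is therefore
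\[
H_g-\frac{(L-1)H_g+H_{mg}}{m+L-1}\geq H_g-3\geq\frac12\log\frac{\beta}{\log\beta}-O(1),
\]
which gives the right-hand side of \eqref{eq:price}.

For Theorem \ref{th1}, Lemma \ref{lem:code}, \eqref{eq:par}, and \eqref{eq:HM} give $(H(\bar Y)-H(\Xi))/t\geq H_K-O(\log\ell)$. So \eqref{eq:r1} is positive and $\eta_0<\eta_1$ for large $K$. The second layer adds the rate $mk(\mu-4)/((m+L-1)t)$. By \eqref{eq:HM}, the total is at least
\[
\frac{m\,\big(H(\bar Y)/t-(L+6)k/t\big)-H_{mg}}{m+L-1}\geq H_K-O\!\left(\frac{\log\ell}{\ell}\right),
\]
where we used Lemma \ref{lem:code}, \eqref{eq:par}, and $m=\ell^2$.

\section{Achievability Part of Theorem \ref{th3}}\label{sec:achq}

After division by $\log q$, the inequalities \eqref{eq:region} have integer coefficients, so their rational solutions are dense. Rates can always be lowered by padding the files with random symbols. It therefore suffices to achieve $R_i=\frac{d_i}{d+r}\log q$ for integers $d_i,r_i\geq0$, with $d\triangleq\sum_id_i>0$ and $r\triangleq\sum_ir_i$, that satisfy
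\begin{equation}\label{eq:dim}
\sum_{i\in\cT}\big((L_i-1)d_i+r_i\big)\leq r\quad\text{for all }\cT\in\mathbb T .
\end{equation}

Let $\mathbb F$ be an extension of $\mathbb F_q$ with at least $\sum_i((L_i-1)d_i+r_i)$ elements. The channel adds symbols of $\mathbb F$ in $\log_q|\mathbb F|$ uses. We work in $\mathbb F^d\oplus\mathbb F^r$ and assign disjoint sets of vectors to the servers. Server $i$ is assigned $d_i$ unit vectors of $\mathbb F^d$, and $(L_i-1)d_i+r_i$ columns of a Vandermonde matrix with $r$ rows and distinct nodes. Any $r$ of these columns are linearly independent in $\mathbb F^r$.

Arrange the vectors of Server $i$ in a matrix $G_i(Z_i)$ that has $L_i$ groups of $d_i$ columns followed by $r_i$ jamming columns. The unit vectors form group $Z_i$. The scheme is Algorithm \ref{alg3}.

\begin{algorithm}[h]
\caption{SPIR over the $\mathbb F_q$ adder MAC}\label{alg3}
\begin{algorithmic}[1]
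\State The servers transmit short keys as in Section \ref{sec:public}. Then, in each of $N$ blocks, Server $i$ transmits a fresh uniform $X_i\in\mathbb F^{d+r}$.
\State The client draws one uniform invertible matrix $\Gamma$ of size $d+r$. It publishes $Q_i\triangleq\Gamma G_i(Z_i)$, encrypted with the key of Server $i$.
\State For each block, Server $i$ forms a vector $u_i$ from $d_i$ new symbols of each of its files and $r_i$ fresh uniform symbols. It publishes $Q_iu_i-X_i$.
\State The client adds the published vectors to the output and multiplies by $\Gamma^{-1}$. It obtains $\sum_iG_i(Z_i)u_i$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Reliability and rates}
The first $d$ coordinates of $\sum_iG_i(Z_i)u_i$ are the selected symbols. The key lengths do not depend on $N$, so the rates tend to $\frac{d_i}{d+r}\log q$.

\subsubsection{Servers' privacy with respect to the client}
The published vectors are uniform and independent of $(Z,\Gamma,(u_i)_i)$. Given them and $\Gamma$, the output is equivalent to $\sum_iG_i(Z_i)u_i$. There are exactly $r$ jamming columns, and they form a basis of $\mathbb F^r$. The last $r$ coordinates are therefore uniform and independent of the files, independently in each block. So the mutual information in \eqref{c3} is zero.

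\subsubsection{Client privacy and mutual privacy}
Fix $\cT\in\mathbb T$. By \eqref{eq:dim}, the columns of $(G_i(Z_i))_{i\in\cT}$ are linearly independent. For every $Z$, $Q_\cT$ is thus uniform among the matrices of its size with full column rank. The ciphertexts and published vectors of the other servers are masked by their keys and by their inputs $X_i$. These masks appear nowhere else in the view of $\cT$. That view is therefore independent of $(Z,F_{\cT^c})$, which proves \eqref{c2} and \eqref{c4}.

\section{Converse Parts of Theorems \ref{th1}--\ref{th3}}\label{sec:conv}

Consider a sequence of protocols that satisfies \eqref{c1}--\eqref{c3}, and let $R_\Sigma\triangleq\sum_iR_i$. Since $Z$ is uniform on a fixed finite set, Fano's inequality and \eqref{c3} give, for every $z$,
\begin{equation}\label{eq:fano}
H(F_Z|V,Z=z)=o(n),\qquad I(F_{\bar Z};V|Z=z)=o(1).
\end{equation}
Let $\cT\in\mathbb T$, let $i\in\cT$, and let $\Omega$ be a function of $(S_\cT,A_\cT)$ and of independent noise. By \eqref{c2}, Pinsker's inequality, and Lemma \ref{lem:cont}, for all $l$, $z$, and $z'$,
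\begin{equation}\label{eq:switch}
H(F_{i,l}|\Omega,Z=z)=H(F_{i,l}|\Omega,Z=z')+o(n).
\end{equation}

\subsection{Bounds for arbitrary protocols}

The lemmas of this subsection hold for both channels. Write $Y^n_\cT\triangleq\sum_{i\in\cT}X_i^n$. This sum is a function of $(S_\cT,A_\cT)$, and also a function of $(V,S_{\cT^c})$.

\begin{lem}\label{lem:markov}
For every $\cT\subseteq\cK$, $S_\cT-(A_\cT,Y^n_\cT)-(V,S_{\cT^c})$ is a Markov chain.
\end{lem}
\begin{proof}
Given the parties' initial variables, a transcript and an output sequence occur exactly when every step agrees with the protocol. For $v=(z,u_0,y^n,a)$, the joint law therefore has the form
\[
p(s,v)=\phi_0(v)\prod_{i\in\cK}\phi_i(s_i,a_i)\;\mathbf 1\Big\{\sum_{i\in\cK}x_i^n(s_i,a_i)=y^n\Big\}.
\]
Given $(v,s_{\cT^c})$, the law of $S_\cT$ is proportional to $\prod_{i\in\cT}\phi_i(s_i,a_i)\,\mathbf 1\{\sum_{i\in\cT}x_i^n(s_i,a_i)=y^n_\cT\}$. This depends only on $(a_\cT,y^n_\cT)$.
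\end{proof}

\begin{lem}\label{lem:files}
For every $\cT\in\mathbb T$, every $i\in\cK$, and every $z$,
\begin{align}
H(F_\cT|VS_{\cT^c})&=o(n),\label{eq:known}\\
H(F_i|A_i,Z=z)&=nL_iR_i+o(n).\label{eq:fresh}
\end{align}
\end{lem}
\begin{proof}
Let $\Omega\triangleq(A_\cT,Y_\cT^n)$ and $i\in\cT$. If $z_i=l$, then Lemma \ref{lem:markov} and \eqref{eq:fano} give
\[
H(F_{i,l}|\Omega,Z=z)=H(F_{i,l}|VS_{\cT^c},Z=z)=o(n).
\]
By \eqref{eq:switch}, the left-hand side is $o(n)$ for every $z$. Summing over $i\in\cT$ and $l$ proves \eqref{eq:known}.

For \eqref{eq:fresh}, let $l=z_i$ and choose $z'$ with $z_i'\neq l$. By \eqref{eq:switch} and \eqref{eq:fano},
\[
H(F_{i,l}|A_i,Z=z)\geq H(F_{i,l}|V,Z=z')-o(n)=nR_i-o(n).
\]
Also, by \eqref{eq:fano},
\[
H(F_i|F_{i,l}A_i,Z=z)\geq H(F_i|V,Z=z)-H(F_{i,l}|V,Z=z)\geq n(L_i-1)R_i-o(n).
\]
The chain rule completes the proof.
\end{proof}

\begin{lem}\label{lem:pot}
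Every protocol satisfies $\sum_{i\in\cK}H(S_i|A_iZ)-H(S|V)\leq\sum_{u=1}^nH(Y_u)$.
\end{lem}
\begin{proof}
Evaluate the left-hand side after each step, with $A_i$ and $V$ denoting the current transcripts and view. It starts at zero, and there are three kinds of steps.
\begin{enumerate}[(a)]
\item A message from the client leaves $H(S|V)$ unchanged and does not increase the sum.
\item A message $P$ from Server $j$ lowers the sum by $H(P|A_jZ)$. It lowers $H(S|V)$ by $H(P|V)\leq H(P|A_jZ)$.
\item The $u$-th channel use leaves the sum unchanged and lowers $H(S|V)$ by at most $H(Y_u)$.\qedhere
\end{enumerate}
\end{proof}

Define $D\triangleq\sum_iH(S_i|V)-H(S|V)\geq0$. The left-hand side in Lemma \ref{lem:pot} equals $\sum_iI(S_i;V|A_iZ)+D$. By \eqref{eq:fresh} and \eqref{eq:fano}, $I(S_i;V|A_iZ)\geq I(F_{i,Z_i};V|A_iZ)\geq nR_i-o(n)$. Hence
\begin{equation}\label{eq:master}
nR_\Sigma+D\leq\sum_{u=1}^nH(Y_u)+o(n).
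\end{equation}

\subsection{Converse part of Theorem \ref{th1}}
In a channel-first protocol the inputs of different servers are independent, so $H(Y_u)\leq H_K$. Then \eqref{eq:master} gives $R_\Sigma\leq H_K$ for every $K$, without any use of \eqref{c4}.

\subsection{Converse part of Theorem \ref{th3}}
By \eqref{eq:fano}, $H(F_i|V)=n(L_i-1)R_i+o(n)$ and $H(F|V)=\sum_iH(F_i|V)+o(n)$. Define
\[
nJ_i\triangleq H(S_i|VF_i)-H(S_i|VFS_1\cdots S_{i-1})\geq0 .
\]
By the chain rule,
\[
n\sum_iJ_i=D-\sum_iH(F_i|V)+H(F|V)=D+o(n).
\]
Then \eqref{eq:master} gives $\sum_i(R_i+J_i)\leq\log q+o(1)$. For $\cT\in\mathbb T$, we have
\begin{align*}
\sum_{i\in\cT}\big(H(F_i|V)+nJ_i\big)
&=\sum_{i\in\cT}H(S_i|V)-\sum_{i\in\cT}H(S_i|VFS_1\cdots S_{i-1})\\
&\stackrel{(a)}\leq\sum_{i\in\cT}H(S_i|V)-H(S_\cT|VFS_{\cT^c})\\
&\stackrel{(b)}=\sum_{i\in\cT}H(S_i|V)+H(S_{\cT^c}|V)-H(S|V)+o(n)\\
&\stackrel{(c)}\leq D+o(n),
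\end{align*}
where
\begin{enumerate}[(a)]
\item follows by adding $S_{\cT^c}$ to the conditioning and applying the chain rule;
\item follows from \eqref{eq:known};
\item follows from $H(S_{\cT^c}|V)\leq\sum_{i\notin\cT}H(S_i|V)$.
\end{enumerate}
Thus $\sum_{i\in\cT}(L_i-1)R_i\leq\sum_{i\notin\cT}J_i+o(1)$. The $J_i$ are bounded, so they converge along a subsequence, and the limits satisfy \eqref{eq:region}.

\subsection{Converse part of Theorem \ref{th2}}
Assume now that the protocols are public and channel-first, and that \eqref{c4} holds. Set $\Omega\triangleq(A,Z)$ and
\[
\tau\triangleq\sum_iH(S_i|\Omega)-H(S|\Omega).
\]
We show that a sum rate close to $H_K$ forces $\tau$ to be small, and that a small $\tau$ limits the sum rate to about $\frac12\log(K/L)$.

\noindent\textbf{Step 1.} We have $H(F|\Omega)\geq H(F_1|\Omega)+H(F_2\cdots F_K|S_1A)-H(Z)$. By \eqref{eq:fresh} and \eqref{c4}, this is $nLR_\Sigma-o(n)$. It follows that $H(F_Z|\Omega)\geq nR_\Sigma-o(n)$, and then, by \eqref{eq:fano}, that $I(S;V|\Omega)\geq nR_\Sigma-o(n)$. Lemma \ref{lem:pot} gives $\tau+I(S;V|\Omega)\leq nH_K$, so
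\begin{equation}\label{eq:tau}
\tau\leq n(H_K-R_\Sigma)+o(n).
\end{equation}

\noindent\textbf{Step 2.} Order the servers uniformly at random. Let $\gamma_j$ be the expected mutual information, given $\Omega$, between the variable $S_i$ of the $j$-th server and those of the preceding servers. The $\gamma_j$ are nondecreasing and sum to $\tau$, so $\gamma_{\lceil K/2\rceil}\leq2\tau/K$. By averaging, there is a partition of $\cK$ into sets $\cI_1,\cI_2$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$ such that
\begin{equation}\label{eq:split}
\sum_{a=1}^2\sum_{i\in\cI_a}I(S_i;S_{\cI_a\setminus\{i\}}|\Omega)\leq2\tau .
\end{equation}

\noindent\textbf{Step 3.} Let $E_1,E_2$ be independent of each other and of the protocol, each with $n$ independent $\mathcal N(0,\frac K{4L})$ entries. Define $\widetilde Y_a\triangleq Y^n_{\cI_a}+E_a$, and $\widetilde X_i\triangleq X_i^n+E_a$ for $i\in\cI_a$. A bit has variance at most $\frac14$, so $I(X_i^n;\widetilde X_i|\Omega)\leq\frac n2\log(1+\frac LK)\leq\frac{nL}{2K}\log e$. By \eqref{eq:switch}, subadditivity, and \eqref{eq:fresh},
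\[
H(F_{i,Z_i}|\widetilde X_i\Omega)=\frac1L\sum_{l=1}^LH(F_{i,l}|\widetilde X_i\Omega)+o(n)\geq nR_i-\frac1LI(X_i^n;\widetilde X_i|\Omega)-o(n).
\]
Therefore
\begin{equation}\label{eq:copy}
I(F_{i,Z_i};\widetilde X_i|\Omega)\leq\frac n{2K}\log e+o(n).
\end{equation}

\noindent\textbf{Step 4.} Write $F^{(a)}\triangleq(F_{i,Z_i})_{i\in\cI_a}$. We have
\begin{align*}
I(F_Z;\widetilde Y_1\widetilde Y_2|\Omega)
&\stackrel{(a)}\leq\sum_aI(F^{(a)};\widetilde Y_a|\Omega)+I(F^{(1)}\widetilde Y_1;F^{(2)}\widetilde Y_2|\Omega)\\
&\stackrel{(b)}\leq\sum_a\sum_{i\in\cI_a}I(F_{i,Z_i};\widetilde X_iS_{\cI_a\setminus\{i\}}|\Omega)+\tau\\
&\stackrel{(c)}\leq\sum_a\sum_{i\in\cI_a}\Big(I(F_{i,Z_i};\widetilde X_i|\Omega)+I(S_i;S_{\cI_a\setminus\{i\}}|\Omega)\Big)+\tau\\
&\stackrel{(d)}\leq\frac n2\log e+3\tau+o(n),
\end{align*}
where
\begin{enumerate}[(a)]
\item holds because the right-hand side exceeds the left by $I(F^{(1)};F^{(2)}|\Omega)+I(\widetilde Y_1;\widetilde Y_2|\Omega)$;
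\item uses the chain rule, the fact that $(\widetilde X_i,S_{\cI_a\setminus\{i\}})$ determines $\widetilde Y_a$, and $I(S_{\cI_1};S_{\cI_2}|\Omega)\leq\tau$;
\item uses the chain rule and data processing;
\item uses \eqref{eq:split} and \eqref{eq:copy}.
\end{enumerate}

By Lemma \ref{lem:markov} with $\cT=\cK$, $H(F_Z|\Omega Y^n)=H(F_Z|V)=o(n)$. Also, $\widetilde Y_1+\widetilde Y_2$ estimates the integer vector $Y^n$ with mean squared error $\frac K{2L}$ per coordinate. Adding an independent uniform variable on $[-\frac12,\frac12]$ to each coordinate of $Y^n$ and applying the Gaussian maximum-entropy bound gives
\[
H(Y^n|\widetilde Y_1\widetilde Y_2)\leq\frac n2\log\left(2\pi e\left(\frac K{2L}+\frac1{12}\right)\right).
\]
Since $H(F_Z|\Omega)\leq I(F_Z;\widetilde Y_1\widetilde Y_2|\Omega)+H(Y^n|\widetilde Y_1\widetilde Y_2)+H(F_Z|\Omega Y^n)$, we obtain
\[
nR_\Sigma\leq\frac n2\log\left(\pi e^2\left(\frac KL+\frac16\right)\right)+3\tau+o(n).
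\]
Substituting \eqref{eq:tau} proves the upper bound in \eqref{eq:th2}. The left-hand side of \eqref{eq:price} follows from $H_K=\frac12\log K+O(1)$.

\section{Concluding Remarks}\label{sec:end}

With private links and a fixed number of files, many non-colluding servers can provide SPIR over the binary adder MAC at a sum rate within $o(1)$ of the Shannon limit. Over a finite field, the capacity region is given by \eqref{eq:region} for every collusion pattern.

Several questions remain open. Theorem \ref{th1} is asymptotic: its error term decays slowly, and it does not give the binary capacity region for a given $K$. For a public discussion, we do not know whether the term $\log\log(K/L)$ in \eqref{eq:price} is necessary, nor the correct coefficient of $\log L$. Our binary schemes do not tolerate collusion, since two servers could compare their lists of slots. Finally, all our schemes assume that the client forms its queries honestly.

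\appendices

\section{Proof of Lemmas \ref{lem:cont} and \ref{lem:hash}}\label{app:tools}

For Lemma \ref{lem:cont}, couple the two pairs so that they agree on an event $\mathcal E$ of probability $1-\epsilon$. Then
\[
H(G|\Omega)\leq h_b(\epsilon)+\epsilon\log|\mathcal G|+(1-\epsilon)H(G|\Omega,\mathcal E).
\]
The last term equals $(1-\epsilon)H(G'|\Omega',\mathcal E)$, which is at most $H(G'|\Omega')$. The reverse bound follows by symmetry.

For Lemma \ref{lem:hash}, the images of a set $\cI$ under the group cover all indices equally often. Shearer's inequality \cite{cgfs} therefore gives $H(W_\cI|\Omega)\geq|\cI|\eta$. Applying this to $\cI^c$ gives $H(W_\cI|\Omega W_{\cI^c})\leq|\cI|\eta$. Fix $0<\delta<|r-\eta|$. Call a realization $(w,o)$ of $(W^N,\Omega^N)$ typical if, for all nonempty $\cI$,
\[
P(w_\cI|o)\leq2^{-N|\cI|(\eta-\delta)},\qquad P(w_\cI|o,w_{\cI^c})\geq2^{-N|\cI|(\eta+\delta)}.
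\]
By Hoeffding's inequality, atypical realizations have negligible probability. Two tuples that differ exactly in the components in $\cI$ have the same hashes with probability $2^{-|\cI|\rho}$.

(i) Given $(w,o)$, at most $2^{N|\cI|(\eta+\delta)}$ typical tuples differ from $w$ exactly in $\cI$. By the union bound, except with negligible probability, the true tuple is the only typical one with the received hashes.

(ii) Fix $o$. Let $\widetilde P$ be the image under hashing of $P(\cdot|o)$ restricted to the typical tuples, and let $\alpha\leq1$ be its total mass. Group the pairs of tuples by the set $\cI$ of components in which they agree. This gives
\[
\mathbb E\sum_x\widetilde P(x)^2\leq\alpha^22^{-p\rho}+\sum_{\cI\neq\emptyset}2^{-N|\cI|(\eta-\delta)}2^{-(p-|\cI|)\rho}.
\]
By the Cauchy--Schwarz inequality,
\[
\mathbb E\sum_x\big|\widetilde P(x)-\alpha2^{-p\rho}\big|\leq\Big(\sum_{\cI\neq\emptyset}2^{|\cI|(\rho-N(\eta-\delta))}\Big)^{1/2},
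\]
which is negligible. Averaging over $o$ completes the proof.

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

Draw all the bits of the codebook $c$ independently and uniformly.

\noindent\textbf{Step 1: distinct sums.} The difference of two distinct multisets of size $k$ is an integer vector with $a\in\llbracket1,2k\rrbracket$ nonzero entries, each of absolute value at most $k$. Since $M\leq2^Lk^2$, there are at most $(2kM)^a\leq k^{4a}$ such vectors for large $K$.

By the Erd\H{o}s--Littlewood--Offord theorem \cite{erdos}, a combination of $a$ independent uniform bits with nonzero coefficients takes any given value with probability at most $2^{-a}\binom a{\lfloor a/2\rfloor}\leq(a+1)^{-1/2}$. So the two multisets have the same sum with probability at most $(a+1)^{-t/2}$.

The ratio $a/\log(a+1)$ is increasing, and $t\geq32k$ for large $K$ by \eqref{eq:par}. Hence $4a\log k\leq8k\log(a+1)\leq\frac t4\log(a+1)$. The sums thus fail to be distinct with probability at most $2k\,2^{-t/4}$.

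\noindent\textbf{Step 2: a binomial identity.} Let $P_\nu$ be the law of a sum of $\nu$ independent uniform bits. For $0\leq j\leq\nu$,
\begin{equation}\label{eq:id}
\sum_{a,b}\frac{P_j(a)P_{\nu-j}(b)^2}{P_\nu(a+b)}
=\sum_bP_{\nu-j}(b)\sum_a\frac{\binom ja\binom{\nu-j}b}{\binom\nu{a+b}}
=\frac{\nu+1}{\nu+1-j}.
\end{equation}
Indeed, $\binom\nu y^{-1}=(\nu+1)\int_0^1x^y(1-x)^{\nu-y}dx$. By the binomial theorem, the inner sum is then $(\nu+1)\binom{\nu-j}b\int_0^1x^b(1-x)^{\nu-j-b}dx=\frac{\nu+1}{\nu+1-j}$.

\noindent\textbf{Step 3: removing repeated indices.} Let $\mathcal D$ list the second-layer servers whose index is shared with another server, together with their indices. Let $k'$ be the number of the other second-layer servers. Since $M\geq kB$, we have $\mathbb E[k-k']\leq k^2/M\leq k/B$. By Markov's inequality, $\mathbb P[k'<k/2]\leq2/B$, and so
\begin{equation}\label{eq:kp}
\mathbb E\big[k'\mathbf 1\{k'\geq k/2\}\big]\geq k(1-2/B).
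\end{equation}
Fix a value of $\mathcal D$ with $k'\geq k/2$. The unshared indices form a uniform $k'$-subset of a set of size $M'\geq M-k\geq kB/2$. Let $Y'$ be $\bar Y$ minus the codewords of the servers listed in $\mathcal D$. Averaged over $c$, $Y'$ has $t$ independent coordinates with law $P_\nu$, where $\nu\triangleq k'+g\leq K$. Hence $H(Y'|c)=tH_\nu-I(Y';c)$.

\noindent\textbf{Step 4: the entropy bound.} Take two copies of $Y'$ that are independent given $c$, and let $j$ be the size of the intersection of their $k'$-subsets. Given the subsets, the $t$ coordinate pairs are independent, and the two sums in each pair share exactly $j$ bits. By Jensen's inequality and \eqref{eq:id},
\[
I(Y';c)\leq\log\sum_y\frac{\mathbb E_c[P(y|c)^2]}{P(y)}=\log\mathbb E\left[\left(\frac{\nu+1}{\nu+1-j}\right)^{t}\right].
\]
The function $j\mapsto\log\frac{\nu+1}{\nu+1-j}$ is convex and vanishes at $0$. At $j=k'$ it equals $\log\frac{\nu+1}{g+1}\leq\log\frac Kg$. By the choice of $t$ and because $k'\geq k/2$, the quantity inside the expectation is at most $B^{j/2}$.

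Next, $\mathbb E\binom ja\leq\binom{k'}a(k'/M')^a$ for every $a$. Therefore
\[
\mathbb E\big[B^{j/2}\big]\leq\big(1+\sqrt B\,k'/M'\big)^{k'}\leq\exp\big(2k/\sqrt B\big),
\]
and $I(Y';c)\leq3k/\sqrt B$. By concavity, $H_\nu\geq k'H_K/K$. Averaging over $\mathcal D$ with \eqref{eq:kp}, we obtain
\[
H(\bar Y|c)\geq H(\bar Y|c,\mathcal D)\geq tH_K\frac kK\Big(1-\frac2B\Big)-\frac{3k}{\sqrt B}\geq t\big(H_K-O(1/\ell)\big).
\]
The last step uses \eqref{eq:par} and $B\geq k^{1/(L-1)}$.

Every codebook has $H(\bar Y)\leq t\log(K+1)$. The codebooks excluded in Step 1 therefore contribute at most $2k\,2^{-t/4}\,t\log(K+1)=o(t/\ell)$ to this average. So some codebook has both properties.

\end{document}
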